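\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{thmtools, thm-restate}
\usepackage[linesnumbered, ruled, vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\local}{\mathsf{LOCAL}}
\newcommand{\congest}{\mathsf{CONGEST}}
\newcommand{\mpc}{\mathsf{MPC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathsf{bp}}
\newcommand{\MASM}{\mathsf{MarginASM}}

\title{A Single Proposal Loop Suffices for Constant-Round \\
Almost Stable Matching With Shared Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Chang and Chatterjee: on any bipartite
graph $G=(V,E)$ with strict preferences, a randomized $\congest$ algorithm with
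$O(\log(1/\eps))$ shared random bits can find a matching with at most $\eps|E|$
blocking pairs in expectation, in a number of rounds that depends only on $\eps$.
Our proof also lowers this number from
$O\left(\frac{\log(1/\eps)}{\eps^4}\right)$ to $O\left(\frac{1}{\eps^2}\right)$.

The earlier algorithm nests three loops and combines preference quantiles,
almost-maximal matchings, and a freezing rule.
Ours is the Gale--Shapley loop, read off at a shared random iteration, with two
changes.
A man proposes to a random woman near the top of his remaining list, and a woman
leaves her partner only for an improvement in rank proportional to \emph{his}
degree.
The analysis consists of two elementary counting lemmas and uses no outside result.
\end{abstract}

\tableofcontents

\section{Introduction}

In the \emph{stable marriage} problem of Gale and Shapley~\cite{GS62}, a set $Y$
of men and a set $X$ of women form the two sides of an $n$-vertex bipartite graph
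$G=(Y\cup X,E)$.
Every vertex ranks its neighbors strictly and would rather have any of them than
no partner.
An edge outside a matching is a \emph{blocking pair} if each of its endpoints
prefers the other to what the matching provides, and a matching without such
edges is \emph{stable}.

The Gale--Shapley algorithm finds a stable matching by letting unmatched men
propose in order of preference while each woman holds on to her best offer.
All communication takes place along edges, so the algorithm can be run with $G$
as a network.
It may be slow, however, and this is unavoidable: exact stability takes
$\Omega(n)$ rounds even with unbounded messages~\cite{FKPS10}.

\paragraph{Almost stable matching.}
Much faster algorithms exist for \emph{$(1-\eps)$-stable} matchings, which may
have up to $\eps|E|$ blocking pairs~\cite{EH08,OR15}.
Consider a constant $\eps$.
Flor\'een, Kaski, Polishchuk, and Suomela~\cite{FKPS10} proved that a constant
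number of Gale--Shapley rounds is enough when the degrees are bounded.
Ostrovsky and Rosenbaum~\cite{OR15} gave randomized algorithms that take $O(1)$
rounds on almost-regular graphs, with constant success probability, and
$O(\log^2 n)$ rounds in general.

Chang and Chatterjee~\cite{CC26} recently removed the dependence on $n$ for all
bipartite graphs.
With $O(\log(1/\eps))$ shared random bits, their $\congest$ algorithm leaves at
most $\eps|E|$ blocking pairs in expectation after $O(\log(1/\eps)/\eps^4)$
rounds.
Theirs is the only proof of this theorem that we know.
It adds a freezing rule and an almost-maximal matching subroutine to the quantile
framework of~\cite{OR15}, and analyzes the combination in eight lemmas.
It is natural to ask how much of this is needed:

\begin{center}
\emph{Can one loop of proposals and acceptances give the same guarantee?}
\end{center}

\subsection{New Results}

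We show that it can, and in fewer rounds.
Write $\bp(M)$ for the number of pairs that block a matching $M$.

\begin{restatable}[Almost stable matching with shared randomness]{theorem}{maincongest}
\label{thm:main}
For each $0<\eps\leq 1/2$, there is a randomized $\congest$ algorithm using
$O(\log(1/\eps))$ shared random bits that, on every stable marriage instance
$G=(Y\cup X,E)$, runs for $O(1/\eps^2)$ rounds and returns a matching $M$ with
$\E[\bp(M)]\leq\eps|E|$.
\end{restatable}

The model and the guarantee are those of the main theorem of Chang and
Chatterjee~\cite[Theorem~1]{CC26}, so Theorem~\ref{thm:main} implies their result.

The simplification comes from using one number $s_m\approx\eps\deg(m)$ for each
man $m$ in two roles.
He proposes to a random woman among his $s_m$ best remaining choices, and a woman
who accepts him will only leave him for someone she ranks at least $s_m$ places
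higher.
Both accepted and rejected proposals can then be charged directly to edges, with
no case distinction between large and small degrees.

Chang and Chatterjee also transfer their theorem to two other settings.
Their arguments carry over to our algorithm and give the following bounds, in
which $1/\eps^2$ again replaces $\log(1/\eps)/\eps^4$.

\begin{restatable}[Almost stable matching without shared randomness]{theorem}{decomposition}
\label{thm:private}
Suppose that the vertices know $n$.
For each $0<\eps\leq 1/2$, there is a $\congest$ algorithm using only private
randomness that, on every stable marriage instance, runs for
$O\left(\frac{1}{\eps^2}+\frac{\log n}{\eps}\right)$ rounds and returns a
matching $M$ with $\E[\bp(M)]\leq\eps|E|$.
\end{restatable}

The second setting is \emph{Massively Parallel Computation} ($\mpc$).

\begin{restatable}[Almost stable matching in fully-scalable MPC]{theorem}{massivelyparallel}
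\label{thm:mpc}
Fix $\delta\in(0,1)$.
For $n^{-2}\leq\eps\leq 1/2$, there is a randomized $\mpc$ algorithm using
$O(n^\delta)$ words per machine and $O(n+|E|)$ words in total that, on every
stable marriage instance, runs for $O(1/\eps^2)$ rounds and returns a matching
$M$ with $\E[\bp(M)]\leq\eps|E|$.
\end{restatable}

\subsection{Additional Related Work}

Several of our ingredients come from the papers above.
Bounding the instability of a truncated proposal process through the edges it
discards goes back to Flor\'een et al.~\cite{FKPS10}.
Treating an $\eps$ fraction of a preference list as equally good is the idea
behind the quantiles of Ostrovsky and Rosenbaum~\cite{OR15}.
From Chang and Chatterjee~\cite{CC26} we take the shared random output iteration
and the idea of charging a woman's blocking pairs to the degree of her partner.
Our treatment of rejected proposals fixes the choices of all men but one, as does
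their analysis of almost-maximal matching.

Our algorithm also resembles the auction algorithms for maximum matching that
originate with Bertsekas~\cite{Ber79} and Demange, Gale, and
Sotomayor~\cite{DGS86}, with $s_m$ acting as a price increment.
Dobzinski, Nisan, and Oren~\cite{DNO14} let all unmatched bidders simultaneously
request a random item that they demand.
Assadi, Liu, and Tarjan~\cite{ALT21} obtain a $(1-\eps)$-approximation in
$O(1/\eps^2)$ auction iterations, each of which computes a maximal matching.
For weighted matching, Liu, Ke, and Khuller~\cite{LKK23} raise a price in
proportion to the weight of the winning edge.
These papers optimize the size or weight of a matching and do not count blocking
pairs.

\subsection{Roadmap}

Section~\ref{sec:prelim} sets up notation, and Section~\ref{sec:overview}
compares the two algorithms informally.
Section~\ref{sec:main} contains the entire proof of Theorem~\ref{thm:main}.
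Sections~\ref{sec:private} and~\ref{sec:mpc} derive Theorems~\ref{thm:private}
and~\ref{thm:mpc}, and Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

We keep the notation and models of~\cite{CC26}.

\paragraph{Stable marriage notation.}
The degree of $v$ in the input graph is $d(v)$, so
$\sum_{m\in Y}d(m)=\sum_{w\in X}d(w)=|E|$.
Isolated vertices play no role and are ignored.
The position of a neighbor $u$ in the list of $v$ is
$P_v(u)\in\{1,\ldots,d(v)\}$, with rank $1$ the best.
We write an edge as $(m,w)$, with $m\in Y$ and $w\in X$.

\paragraph{Distributed models.}
In the $\congest$ model~\cite{Pel00}, the vertices of $G$ work in synchronous
rounds, and a round lets each vertex send $O(\log n)$ bits over each of its edges.
The $\local$ model drops the limit on message size.
A vertex starts with a unique $O(\log n)$-bit identifier, its side of the
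bipartition, its preference list, and $\eps$.
Local computation and private randomness are free.
\emph{Shared random bits} are independent fair bits that every vertex can read
from the start.

\paragraph{Massively parallel computation.}
In the $\mpc$ model, the edges and their two ranks are spread over machines that
each hold $O(S)$ words of $O(\log n)$ bits.
In one round, a machine computes locally and exchanges $O(S)$ words with the
other machines.
The \emph{fully-scalable} regime has $S=n^\delta$ for any fixed $\delta\in(0,1)$.

\section{Technical Overview}
\label{sec:overview}

Both algorithms work with a parameter $k=\Theta(1/\eps)$ and a shrinking set of
\emph{live} edges, along which proposals may still be made.
In both, the main task is to show that few live edges belong to unmatched men in
an average iteration.

\subsection{The Chang--Chatterjee Algorithm}

Every preference list is cut into $k$ quantiles.
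A man proposes to a whole quantile at once, and a woman provisionally accepts all
offers from her best quantile that contains one.
An inner loop extracts an almost-maximal matching from the accepted offers and
discards the edges it leaves uncovered.
A middle loop repeats this $k$ times, after which every proposer is matched or
has used up his quantile.
An outer loop repeats the middle loop $\Theta(1/\eps^3)$ times.

When a woman $w$ changes partners, she advances by a quantile of about $d(w)/k$
men.
This is too little progress to pay for releasing a man of much larger degree.
The algorithm therefore freezes a pair permanently when its degree ratio exceeds
a threshold $R=\Theta(1/\eps)$, and the analysis loses a factor $R$ on the other
pairs.

\subsection{Our Algorithm}

\paragraph{A margin set by the partner.}
A woman who accepts $m$ deletes her edges to $m$, to all worse men, and to the
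$s_m-1$ men just above $m$, where $s_m=\lceil d(m)/k\rceil$.
If she later releases $m$, she advances by at least $s_m$ ranks, whatever her own
degree.
The extra deletions can create blocking pairs, but only those made for her
\emph{current} partner matter.
Different women have different partners, so there are at most $|E|/k$ such pairs.
This rule does the work of both the women's quantiles and freezing: if
$s_m\geq d(w)$, it simply deletes all edges of $w$.

\paragraph{One random proposal.}
An unmatched man proposes along one random edge among his $s_m$ best live edges,
and each woman takes her favorite proposer.
He is rejected with probability $q$ exactly when a $q$ fraction of these edges
lead to women with a better offer.
All edges in that fraction are deleted, whichever one he picks.
Collisions thus make progress on their own, which removes the inner and middle
loops.

\paragraph{A random iteration.}
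By these two observations, the sets from which the men choose have expected total
size $O(|E|)$ over the whole execution.
In each iteration, they contain at least a $1/k$ fraction of the live edges of
unmatched men.
So in a random one of $k^2$ iterations, unmatched men have $O(|E|/k)$ live edges
in expectation.

\section{Almost Stable Matching With Shared Randomness}
\label{sec:main}

We now prove Theorem~\ref{thm:main}, stating the algorithm first and analyzing it
afterward.

\subsection{The Algorithm}

Let $k$ be the smallest power of two with $k\geq 5/\eps$, and let $L=k^2$.
The \emph{margin} of a man $m$ is $s_m=\lceil d(m)/k\rceil$.
Note that $1\leq s_m\leq d(m)$.

An edge is \emph{live} until it is \emph{deleted}.
Deleting an edge only forbids future proposals along it: the edge may still
belong to the matching or block it, and degrees and ranks always refer to the
input.

\medskip
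\begin{algorithm}[H]
\caption{$\MASM(G,\eps)$}
\label{alg:main}
\KwIn{An instance $G=(Y\cup X,E)$ and an accuracy $0<\eps\leq 1/2$.}
\KwOut{A matching of $G$.}
Start with $M=\varnothing$ and all edges live\;
Read a uniform index $J\in\{1,\ldots,L\}$ from the shared random bits\;
\For{$t=1$ \KwTo $L$}{
    $M_t\leftarrow M$\;
    \ForEach{unmatched man $m$ with a live edge, in parallel}{
        $A_m\leftarrow$ his $s_m$ most preferred live edges, or all of them if
        he has fewer\;
        Propose along one edge of $A_m$, chosen uniformly with private
        randomness\;
    }
    \ForEach{woman $w$ who receives a proposal, in parallel}{
        Accept her favorite proposer $m$ and reject the other proposals\;
        Remove her edge from $M$, if she has one, and add $(m,w)$\;
        Delete every live edge $(m',w)$ with $P_w(m')>P_w(m)-s_m$\;
    }
}
\Return{$M_J$}\;
\end{algorithm}
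\medskip

Only unmatched men propose, each to one woman, so $M$ is always a matching.
A woman deletes nothing before she is matched, and she stays matched from then on.
Each later partner reaches her along a live edge, so her cutoff $P_w(m)-s_m$
decreases with every acceptance.
Hence, between iterations, a woman $w$ with partner $m$ satisfies
\begin{equation}
\label{eq:cutoff}
    (m',w)\text{ is live}
    \quad\Longleftrightarrow\quad
    P_w(m')\leq P_w(m)-s_m .
\end{equation}

\subsection{Analysis of the Algorithm}

Give a proposal of $m$ the \emph{weight} $|A_m|\leq s_m$, the size of the set
from which it was drawn.
Let $W_t$ be the total weight of the proposals in iteration $t$.
The first lemma shows that $W_t$ controls the instability of $M_t$, the matching
at the start of that iteration.

\begin{lemma}[Blocking pairs]
\label{lem:blocking}
In every execution and for every $t$,
$\bp(M_t)\leq \frac{2|E|}{k}+kW_t$.
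\end{lemma}

\begin{proof}
Consider the state at the start of iteration $t$.
Each blocking pair is of one of three kinds.
\begin{itemize}
    \item \emph{A deleted edge $(m',w)$.}
    Then $w$ has a partner $m$, and she prefers $m'$ to him.
    By~\eqref{eq:cutoff},
    \[
        P_w(m)-s_m<P_w(m')<P_w(m).
    \]
    So there are at most $s_m-1$ such pairs at $w$.
    Charge them to $m$.

    \item \emph{A live edge $(m,w)$ with $m$ matched.}
    This edge was also live when $m$ made the proposal that formed his current
    match, and he prefers it to the edge he chose.
    It was therefore one of the at most $s_m-1$ other edges in $A_m$ at that
    time.
    Charge these pairs to $m$.

    \item \emph{A live edge $(m,w)$ with $m$ unmatched.}
    Then $m$ proposes in iteration $t$.
    Either $A_m$ contains all his live edges or $|A_m|=s_m\geq d(m)/k$.
    In both cases he has at most $k|A_m|$ live edges.
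\end{itemize}
A man has at most one partner, so the first two kinds charge each man $m$ at most
$2(s_m-1)\leq 2d(m)/k$, for a total of at most $2|E|/k$.
The third kind contributes at most $kW_t$.
\end{proof}

The second lemma bounds the total weight, however many iterations are run.

\begin{lemma}[Total proposal weight]
\label{lem:weight}
$\E\left[\sum_{t=1}^L W_t\right]\leq 3|E|$.
\end{lemma}

\begin{proof}
We count accepted and rejected proposals separately.

\smallskip\noindent\emph{Accepted proposals.}
Let $m_1,\ldots,m_r$ be the successive partners of a woman $w$ who is matched at
the end.
By~\eqref{eq:cutoff}, $s_{m_i}\leq P_w(m_i)-P_w(m_{i+1})$ for $i<r$.
The proposals she accepts therefore weigh at most
\[
    \sum_{i=1}^{r}s_{m_i}
    \leq P_w(m_1)-P_w(m_r)+s_{m_r}
    \leq d(w)+d(m_r).
\]
Different women have different final partners $m_r$, and a woman who ends
unmatched accepts nothing.
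So the accepted proposals weigh at most $2|E|$ in total.

\smallskip\noindent\emph{Rejected proposals.}
Fix the execution before iteration $t$, a man $m$ who proposes in iteration $t$,
and the choices of all other men in that iteration.
Let $D$ be the set of edges $(m,w)\in A_m$ such that $w$ receives a proposal from
a man she prefers to $m$.
The set $D$ is now fixed, while the choice of $m$ is still uniform in $A_m$.
He is rejected exactly when he chooses an edge of $D$, so his expected
contribution to the rejected weight is
\[
    |A_m|\cdot\frac{|D|}{|A_m|}=|D|.
\]
Whatever he chooses, each edge $(m,w)\in D$ is deleted in iteration $t$, because
$w$ accepts a man better than $m$.
Removing the conditioning, his expected contribution is at most the expected
number of his edges deleted in iteration $t$.
Now sum over $m$ and $t$.
Every edge has one male endpoint and is deleted at most once, so the rejected
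proposals weigh at most $|E|$ in expectation.
\end{proof}

The theorem follows by averaging.

\maincongest*

\begin{proof}
The index $J$ is uniform and independent of the proposals.
Lemmas~\ref{lem:blocking} and~\ref{lem:weight} give
\[
    \E[\bp(M_J)]
    =\frac1L\sum_{t=1}^L\E[\bp(M_t)]
    \leq\frac{2|E|}{k}+\frac{k}{L}\cdot 3|E|
    =\frac{5|E|}{k}
    \leq\eps|E|.
\]

An iteration takes two $\congest$ rounds.
In the first, each proposer $m$ sends the number $s_m\leq n$ along his chosen
edge.
In the second, each woman sends each neighbor two bits, saying whether their edge
is live and whether it is in $M$.
Every vertex outputs the partner it had at the start of iteration $J$.
Since $k<10/\eps$, the algorithm takes $2L<200/\eps^2$ rounds.
Since $k$ is a power of two, $J$ is specified by exactly
$2\log_2 k=O(\log(1/\eps))$ shared bits.
\end{proof}

\section{Removing Shared Randomness}
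\label{sec:private}

As in~\cite{CC26}, the index $J$ can be drawn separately in each cluster of a
low-diameter decomposition.
We use the decomposition of Miller, Peng, and Xu, in the distributed form given
by Forster, Gr\"osbacher, and de Vos.

\begin{lemma}[Low-diameter decomposition~\cite{MPX13,FGV21}]
\label{lem:ldd}
Given $n$ and $0<\beta<1$, a $\congest$ algorithm with private randomness can
partition the vertices in $O(\log n/\beta)$ rounds so that each cluster induces a
subgraph of diameter $O(\log n/\beta)$ and each edge joins two different clusters
with probability at most $\beta$.
\end{lemma}

\decomposition*

\begin{proof}
Apply Lemma~\ref{lem:ldd} with $\beta=\eps/2$.
Each cluster finds its smallest identifier by flooding.
That vertex draws the $O(\log(1/\eps))$ bits that Theorem~\ref{thm:main} needs
for accuracy $\eps/2$ and pipelines them through the cluster.
This takes $O(\log n/\eps+\log(1/\eps))$ rounds.
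Each cluster then runs $\MASM$ with accuracy $\eps/2$ on the instance it induces,
and $M$ is the union of the outputs.

An edge that blocks $M$ either joins two clusters or blocks the output of its own
cluster.
Edges of the first type number at most $\eps|E|/2$ in expectation.
Conditioned on any partition, the same holds for the second type by
Theorem~\ref{thm:main}, as the clusters have disjoint edge sets.
\end{proof}

\section{Massively Parallel Computation}
\label{sec:mpc}

We use the same primitives as~\cite{CC26}.
With $O(n^\delta)$ words per machine and linear total memory, sorting and prefix
sums on $O(n+|E|)$ records of $O(1)$ words take $O(1)$ rounds~\cite{GSZ11}.
After the records are sorted into one block per vertex, these primitives let all
blocks, in $O(1)$ rounds, count and number their marked records and copy $O(1)$
words from one record to the rest of the block.

\massivelyparallel*

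\begin{proof}
The record of an edge $(m,w)$ stores its two ranks, the margin $s_m$, and two
flags for being live and being in $M$.
The margins are obtained once, by counting the edges of each man.
One machine draws $J$ and broadcasts it; it fits in $O(1)$ words because
$\eps\geq n^{-2}$.

To simulate an iteration, sort the records by man and then by his rank.
Each block determines whether its man $m$ is matched and numbers his live edges
$1,\ldots,\ell$.
If he is unmatched and $\ell\geq1$, the block draws a uniform number in
$\{1,\ldots,\min\{s_m,\ell\}\}$ and marks that edge as his proposal.
Next, sort by woman and then by her rank.
The first proposal $(m,w)$ in a block, if there is one, is the accepted one.
Once $P_w(m)$ and $s_m$ are copied to the block, each record can update both of
its flags.

Thus $M_J$ is computed in $O(L)=O(1/\eps^2)$ rounds within the stated memory, and
it has the same distribution as in Theorem~\ref{thm:main}.
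\end{proof}

\section{Conclusions and Open Questions}
\label{sec:conclusions}

With $O(\log(1/\eps))$ shared random bits, $O(1/\eps^2)$ rounds of a modified
Gale--Shapley process leave at most $\eps|E|$ blocking pairs in expectation.
Two questions of Chang and Chatterjee~\cite{CC26} can now be studied on this
simpler process.

\paragraph{Can the shared bits be dropped?}
Lemma~\ref{lem:weight} bounds $W_t$ only on average over $t$.
A proposal of small weight can release a man of large degree, so $W_t$ need not
decrease.
We do not know whether private randomness alone allows a round complexity that
depends only on $\eps$.

\paragraph{Is a quadratic dependence on $1/\eps$ needed?}
Finding a $(1-\eps)$-stable matching with probability above $1/2$ takes
$\Omega(1/\eps)$ rounds, even in the $\local$ model with shared
randomness~\cite{FKPS10,CC26}.
By Markov's inequality, Theorem~\ref{thm:main} with accuracy $\eps/3$ solves this
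task in $O(1/\eps^2)$ rounds.
A factor of $1/\eps$ separates the two bounds.

\section*{AI Disclosure}

The algorithm, the proofs, and the text of this paper were produced by Claude, an
AI system made by Anthropic, starting from~\cite{CC26}.

\end{document}
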